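# LIMITING DISCOUNTED-COST CONTROL OF UNSTABLE SYSTEMS WITH PERIODIC OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partially observable systems

$$x_{t+1}=Ax_t+Ba_t+\xi_t,\qquad y_t=n\,h(Cx_t/n)+\eta_t\qquad(t=0,1,\ldots)$$

with Gaussian noise, quadratic cost and a periodic Lipschitz sensor $h$. As $n\to\infty$ they converge pointwise to a linear-quadratic-Gaussian (LQG) system, which we assume stabilizable and detectable. We identify a number $\rho_*=\rho_*(A,C)\ge1$ such that the optimal $\alpha$-discounted cost is infinite for every $n$ if $\alpha\rho_*^2>1$. If $\alpha\rho_*^2<1$, it converges to the LQG value, provided that the sensor determines the phase, or that it is nondegenerate and the control can dither the phase.

The number $\rho_*$ is arithmetic. It equals one unless the characteristic polynomial of $A$ lies in a set of Hausdorff codimension one. With a single phase, it exceeds one whenever $A$ has a Pisot or Salem eigenvalue. For unstable $A$ without eigenvalues on the unit circle, it equals one exactly when a certain self-affine measure has power Fourier decay. For such plants, and sensors that determine the phase, this decay is also necessary and sufficient for mean-square stabilizability at large $n$.

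**Keywords:** Partially observable control systems; discounted cost criterion; unbounded costs; phase measurements; Pisot numbers; Bernoulli convolutions.

## 1 Introduction

This paper concerns a linear plant

$$x_{t+1}=Ax_t+Ba_t+\xi_t,\qquad t=0,1,\ldots,\tag{1.1}$$

that is partially observable (PO) through a periodic sensor,

$$y_t=G_n(x_t)+\eta_t,\qquad G_n(x):=n\,h(Cx/n).\tag{1.2}$$

The function $h$ has period one in each coordinate, as in a phase detector or an interferometer. If $h(0)=0$ and $h$ has derivative $H$ at the origin, then $G_n(x)\to G_\infty(x):=HCx$ for every $x$. With Gaussian noise and quadratic cost, the *limiting PO system* is therefore an LQG system. We ask whether the optimal $\alpha$-discounted costs satisfy

$$V_n^*\to V_\infty^*\qquad\text{as }n\to\infty.\tag{1.3}$$

Division by $n$ turns (1.1), (1.2) into a system with a fixed sensor and noise of size $1/n$. Thus (1.3) says that linearizing the sensor gives the right optimal cost when the noise is small.

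Hernández-Lerma and Romera [8] studied pointwise limits of additive-noise PO systems with unbounded costs. Their growth condition is imposed on all actions, so it makes the cost of *every* policy finite. For (1.1) with quadratic cost, this requires $\alpha\,r(A)^2<1$, where $r(A)$ is the spectral radius. Our subject is the remaining case, in which feedback is needed to keep the cost finite.

The answer can be seen in the scalar system

$$x_{t+1}=\lambda x_t+a_t+\xi_t,\qquad y_t=n\sin(x_t/n)+\eta_t,\tag{1.4}$$

with $\lambda>1$ and $\alpha\lambda^2>1$. Here (1.3) holds for all $\lambda$ outside a set of Hausdorff dimension zero, however large $\lambda$ may be. For the exceptional $\lambda$, one has $V_n^*=\infty$ for **every** $n$, although $V_\infty^*$ is finite. The exceptions include the golden ratio and Lehmer's number $1.176\ldots$. They are exactly the $\lambda$ for which a biased Bernoulli convolution with ratio $1/\lambda$ lacks power Fourier decay.

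The reason is that a rare disturbance can displace the state by a whole number of periods. The plant then amplifies the displacement. The controller can correct it in time only if the amplified displacements fall away from whole periods often enough.

We prove three results. Theorem 2.3 gives the critical discount factor for (1.3) in any dimension, for two classes of sensors. Theorem 2.4 shows that exceptional plants are rare, exhibits algebraic families of them, and shows that a second, generic period removes the obstruction. Theorem 2.5, for plants without eigenvalues on the unit circle, gives the Fourier criterion. For sensors that determine the phase, it also treats the average cost and horizons of order $n^2$.

For fixed $n$, optimal policies exist by [7], but that result allows the value to be infinite. Continuity of the value in the model is proved in [10] for bounded costs; see [4] for quantitative estimates. Data-rate theorems [11, 14] decide stabilizability when the encoder can be designed, and [12] studies the information that a given sensor must supply. Our obstruction is not a shortage of capacity, since the capacity of the channel (1.2) grows without bound in $n$. It is closer to the anytime reliability of Sahai and Mitter [17]. In their language, the plant and sensor form a fixed code, similar to the lattice codes of [19], whose distance must grow linearly with delay. Designed codes with this property are given in [21]. The unwrapping of stationary signals by linear prediction is treated in [15].

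Several tools are borrowed. The estimator is the minimum-energy estimator of Mortensen [13]. The role of Pisot and Salem numbers in Fourier decay is classical [5, 16, 18]. Lemma 4.1 is a version of the counting argument of Erdős [6] and Kahane [9], which was extended to diagonal self-affine measures in [20].

Section 2 contains the assumptions and the three theorems. They are proved in §3, §4 and §5, and §6 lists what remains undecided.

## 2 The PO systems and main results

**Remark 2.1.** *(a) We write $|\cdot|$ for Euclidean and operator norms, and $\|\theta\|$ for the distance from $\theta\in\mathbb R^m$ to $\mathbb Z^m$. For a random vector $Y$, we put $|Y|_p:=(E|Y|^p)^{1/p}$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, on time, or on the path or policy under discussion, unless we say so.*

*(b) A Pisot number is a real algebraic integer $\lambda>1$ whose other conjugates lie in the open unit disc. The integers $2,3,\ldots$ are included. If the other conjugates lie in the closed disc, with at least one on its boundary, then $\lambda$ is a Salem number.*

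The following is in force throughout. The period $n$ may be any positive real number.

**Assumption 2.2.** *The state space is $\mathbb R^d$, the action and observation spaces are Euclidean, and $C$ has $m$ rows. Moreover:*

(a) *The vectors $x_0,\xi_t,\eta_t$ are independent nondegenerate Gaussian vectors. Each of the sequences $\{\xi_t\}$ and $\{\eta_t\}$ is centered and identically distributed.*

(b) *The cost-per-stage is $c(x,a)=x'Qx+a'Ra$, with $Q$ and $R$ positive definite.*

(c) *The function $h$ is Lipschitz and $\mathbb Z^m$-periodic, $h(0)=0$, and $h$ has derivative $H$ at $0$.*

(d) *$(A,B)$ is stabilizable and $(HC,A)$ is detectable. In particular, $(C,A)$ is detectable.*

**The PO control problem.** A policy $\pi$ chooses each $a_t$ as a measurable function of $y_0,\ldots,y_t$. For $0<n\le\infty$ and $0<\alpha<1$, let

$$V^*_{n,T}:=\inf_\pi\sum_{t<T}\alpha^tE^\pi_n\,c(x_t,a_t),\qquad V_n^*:=V^*_{n,\infty}.$$

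The optimal average cost is

$$J_n^*:=\inf_\pi\limsup_{T\to\infty}\frac1T\sum_{t<T}E_n^\pi\,c(x_t,a_t).$$

Both $V^*_\infty$ and $J^*_\infty$ are finite.

**The aliasing exponent.** A *path* is a finite sequence $z=(z_0,\ldots,z_t)$ in $\mathbb R^d$, extended by zero to negative indices. Define

$$w_s:=z_s-Az_{s-1},\qquad D(z):=\sum_{s=0}^t|w_s|^2,\qquad \mathcal E(z):=D(z)+\sum_{s=0}^t\|Cz_s\|^2.$$

A path of small *energy* $\mathcal E$ nearly follows the plant and is nearly invisible to the sensor. The *aliasing exponent* is the largest growth rate of such paths:

$$\rho_*=\rho_*(A,C):=\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\Big(1+\max\{|z_t|:\mathcal E(z)\le\delta(t+1)\}\Big)^{1/t}.\tag{2.1}$$

Since $z_t=\sum_sA^{t-s}w_s$, we have $1\le\rho_*\le\max\{1,r(A)\}$.

The convergence statements need one of the following two conditions.

**Hypothesis A** (the sensor determines the phase). *There is $\kappa>0$ such that $|h(\theta)-h(\theta')|\ge\kappa\|\theta-\theta'\|$ for all $\theta,\theta'$.*

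**Hypothesis B** (the phase can be dithered). *The matrix $CB$ has rank $m$. For each $u\notin\mathbb Z^m$, we have $h(\theta+u)\ne h(\theta)$ for almost every $\theta$.*

**Theorem 2.3.** *Let $0<\alpha<1$.*

(a) *If $\alpha\rho_*^2>1$, then $V_n^*=\infty$ for every finite $n$.*

(b) *If $\alpha\rho_*^2<1$ and Hypothesis A or B holds, then $V_n^*\to V_\infty^*$.*

Thus, within these two classes of sensors, the critical discount factor does not depend on $h$, on $B$, on the cost matrices or on the noise covariances. The next theorem describes how it depends on $A$ and $C$.

**Theorem 2.4.** (a) *Let $\mathcal N$ be the set of $(p_1,\ldots,p_d)\in\mathbb R^d$ for which some detectable pair $(C,A)$, with any $m$, has characteristic polynomial $x^d+p_1x^{d-1}+\cdots+p_d$ and $\rho_*>1$. Then $\mathcal N$ has Hausdorff dimension $d-1$.*

(b) *Let $m=1$ and let $(C,A)$ be detectable. Suppose that an irreducible monic integer polynomial has a root of modulus greater than one, and that all such roots are eigenvalues of $A$. Then $\rho_*$ is at least the largest modulus of its roots. In particular, $\rho_*\ge\lambda$ if $A$ has a Pisot or Salem eigenvalue $\lambda$.*

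(c) *Let $(C,A)$ be any detectable pair, and let $C_\tau$ be obtained by stacking $C$ and $\tau C$. Then $\rho_*(A,C_\tau)=1$ for all real $\tau$ outside a set of Hausdorff dimension zero.*

**The Fourier criterion.** Suppose now that $r(A)>1$ and that $A$ has no eigenvalue of modulus one. Let $U$ be the unstable subspace, $A_U$ the restriction of $A$ to $U$, and $\lambda_->1$ the smallest modulus of an eigenvalue of $A_U$. Let $b_0,b_1,\ldots$ be random vectors in $\{0,1\}^m$ whose coordinates are all independent and equal to $1$ with probability $1/3$. Put

$$\widehat\nu(u):=E\exp\Big(2\pi i\sum_{j\ge0}b_j'\,CA_U^{-j}u\Big),\qquad u\in U.\tag{2.2}$$

This is the Fourier transform of a self-affine measure $\nu$ on the dual of $U$. We say that $\nu$ has *power decay* if $|\widehat\nu(u)|\le K|u|^{-\kappa}$ for some $K,\kappa>0$ and all $u\neq0$.

**Theorem 2.5.** *Suppose that $r(A)>1$ and that $A$ has no eigenvalue of modulus one.*

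(a) *If $\nu$ has power decay, then $\rho_*=1$. Otherwise $\rho_*\ge\lambda_-$.*

*Suppose in addition that Hypothesis A holds.*

(b) *If $\nu$ has power decay, then $J_n^*\to J_\infty^*$, and for every large $n$ some policy achieves $\sup_tE(|x_t|^2+|a_t|^2)<\infty$. Otherwise $J_n^*=\infty$ for every finite $n$.*

(c) *Let $\lambda_-^{-2}<\alpha<1$. If $\widehat\nu(u)\to0$ as $|u|\to\infty$, then $V^*_{n,T_n}\to V_\infty^*$ whenever $T_n\to\infty$ and $T_n=O(n^2)$. Otherwise there is $\tau>0$ such that $V^*_{n,T_n}\to\infty$ whenever $T_n\ge\tau n^2$.*

**Example 2.6.** Let $d=m=1$, $A=\lambda>1$, $B=C=1$ and $\alpha\lambda^2>1$. The sensor

$$h(\theta)=(2\pi)^{-1}\sin2\pi\theta$$

satisfies Hypothesis B. With period $2\pi n$ it gives (1.4). The quadrature sensor

$$h(\theta)=(2\pi)^{-1}(\sin2\pi\theta,\ 1-\cos2\pi\theta)$$

satisfies Hypothesis A. The measure $\nu$ is the law of $\sum_jb_j\lambda^{-j}$. For either sensor, (1.3) holds if $\nu$ has power decay, and otherwise $V_n^*=\infty$ for every finite $n$. By Theorem 2.4, the second case occurs on a set of dimension zero that contains the Pisot and Salem numbers.

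For the quadrature sensor, Theorem 2.5(c) gives a complete classification:

*The LQG value is the limit along all horizons $T_n\to\infty$ with $T_n=O(n^2)$ if and only if $\lambda$ is not a Pisot number.*

Indeed, by Lemma 5.2, $\widehat\nu$ fails to vanish at infinity exactly when $\sum_{s\ge0}\|v\lambda^s\|^2<\infty$ for some $v\neq0$. By Pisot's theorem [18, Chapter I], such a $v$ exists exactly when $\lambda$ is a Pisot number.

## 3 Proof of Theorem 2.3

We first record some estimates for paths. Put $\Lambda:=2+|A|$.

**Lemma 3.1.** *For paths $z=(z_0,\ldots,z_t)$ the following hold.*

(a) $|z_t|\le\Lambda^tD(z)^{1/2}$.

(b) $|z_t|\le K\big(D(z)^{1/2}+\max_{s<t}|Cz_s|\big)$.

(c) *There is $\kappa_1>0$ such that $|Cz_t|\ge1/4$ implies $\mathcal E(z)\ge\kappa_1$.*

(d) *For each $\rho>\rho_*$ there are $\delta,K>0$ such that $\mathcal E(z)\le\delta(t+1)$ implies $|z_t|\le K\rho^t$, and such that $|z_t|\le K\rho^te^{K\mathcal E(z)}$ for every path.*

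**Proof.** Part (a) follows from $z_t=\sum_sA^{t-s}w_s$ and the Cauchy–Schwarz inequality. For (b), choose $L$ with $A-LC$ stable, and write $z_s=(A-LC)z_{s-1}+LCz_{s-1}+w_s$.

For (c), suppose that $|Cz_i|<1/4$ for all $i<s$. Then $|Cz_i|=\|Cz_i\|\le\mathcal E(z)^{1/2}$ for these $i$, and (b) gives $|Cz_s|\le K\mathcal E(z)^{1/2}$. If $\mathcal E(z)$ is small enough, induction yields $|Cz_t|<1/4$.

The first assertion in (d) follows from (2.1). If $\mathcal E(z)>\delta(t+1)$, then (a) gives $|z_t|\le e^{K\mathcal E(z)}$, which proves the second. ∎

The next lemma is a two-point testing bound.

**Lemma 3.2.** *For every finite $n$, every policy and every path $z=(z_0,\ldots,z_t)$,*

$$E|x_t|^2\ge\tfrac18\,n^2|z_t|^2\exp\{-Kn^2\mathcal E(z)\}.\tag{3.1}$$

**Proof.** The density $p(x,y)$ of $(x_s,y_s)_{s\le t}$ is a product of Gaussian densities evaluated at

$$x_0,\qquad x_s-Ax_{s-1}-Ba_{s-1}(y_0,\ldots,y_{s-1}),\qquad y_s-G_n(x_s).$$

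Let $\tilde p(x,y):=p(x+nz,y)$, which is again a probability density. Passing from $p$ to $\tilde p$ shifts these arguments by $nz_0$, by $nw_s$, and by $G_n(x_s)-G_n(x_s+nz_s)$. The last shift is independent of $\eta_s$, and its norm is at most $Kn\|Cz_s\|$ by periodicity. Hence $I:=\int p\log(p/\tilde p)\le Kn^2\mathcal E(z)$.

The inequality $\int\min(p,\tilde p)\ge\frac12e^{-I}$ [22, Lemma 2.6] now gives

$$2E|x_t|^2=\int|x_t|^2p+\int|x_t+nz_t|^2\tilde p\ \ge\ \tfrac12n^2|z_t|^2\int\min(p,\tilde p)\ \ge\ \tfrac14n^2|z_t|^2e^{-I}.\qquad∎$$

**Proof of Theorem 2.3(a).** Suppose that $\rho_*>1$, and fix $n$ and a policy. Insert the maximizing paths of (2.1) into (3.1), and let $\delta\downarrow0$. This gives

$$\limsup_{t\to\infty}\,(E|x_t|^2)^{1/t}\ge\rho_*^2.\tag{3.2}$$

Since $Q$ is positive definite, the cost is infinite when $\alpha\rho_*^2>1$. ∎

**The limiting system.** We use standard LQG theory [1, 3]. The value $\alpha=1$ refers to the average cost. Let $P$ be the stabilizing solution of the Riccati equation for $(\sqrt\alpha A,\sqrt\alpha B,Q,R)$, and put

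$$W:=R+\alpha B'PB,\qquad\Gamma:=\alpha W^{-1}B'PA,\qquad\ell(v):=v'Wv.$$

Then $\sqrt\alpha(A-B\Gamma)$ is stable. Completion of squares gives, for any sensor and any policy whose cost before time $T$ is finite,

$$\sum_{t<T}\alpha^tEc(x_t,a_t)=Ex_0'Px_0-\alpha^TEx_T'Px_T+\sum_{t<T}\alpha^t\big[\alpha E\xi_0'P\xi_0+E\ell(a_t+\Gamma x_t)\big].\tag{3.3}$$

For $n=\infty$, under any policy, the conditional law of $x_t$ given the observations is $N(\bar x_t,\Sigma_t)$, as computed by the Kalman filter. The deterministic matrices $\Sigma_t$ converge to a limit $\Sigma_\infty$ that does not depend on the initial covariance. The filter gains converge to a stabilizing gain.

The policy $a_t=-\Gamma\bar x_t$ is optimal for $n=\infty$. If $g(\Sigma):=E\ell(\Gamma Z)$ with $Z\sim N(0,\Sigma)$, then

$$V_\infty^*=Ex_0'Px_0+\sum_t\alpha^t\big[\alpha E\xi_0'P\xi_0+g(\Sigma_t)\big],\qquad J^*_\infty=E\xi_0'P\xi_0+g(\Sigma_\infty).\tag{3.4}$$

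Let $(x_t^\infty,a_t^\infty)$ be the optimal closed loop. Put $\xi_{-1}:=x_0$ and $\zeta_s:=(|\xi_{s-1}|^2+|\eta_s|^2)^{1/2}$. Suppose that the same controller, with the same noises, is fed $HCx_t+\eta_t+\Delta_t$ instead of $HCx_t+\eta_t$. The loop is linear, and it is triangular in the state and the filter error. Hence there is $\beta\in(0,\alpha^{-1/2})$ such that

$$|x_t^\infty|+|a_t^\infty|\le K\sum_{s\le t}\beta^{t-s}(1+\zeta_s),\qquad|x_t-x_t^\infty|+|a_t-a_t^\infty|\le K\sum_{s\le t}\beta^{t-s}|\Delta_s|.\tag{3.5}$$

In the bound for $x_t-x_t^\infty$, only the terms with $s<t$ are needed.

**Lemma 3.3.** *If $T_n\to\infty$, with $T_n=\infty$ allowed, then $\liminf_nV^*_{n,T_n}\ge V_\infty^*$. Also, $\liminf_nJ_n^*\ge J_\infty^*$.*

**Proof.** Since $G_n\to G_\infty$ locally uniformly, the laws of $G_n(x)+\eta_0$ and $G_\infty(x)+\eta_0$ are within $\varepsilon_n(1+|x|^2)$ in total variation, where $\varepsilon_n\to0$. Let $g_L$ be defined as $g$, with $\min(\ell,L)$ in place of $\ell$.

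By Anderson's inequality [2], translation cannot increase the centered Gaussian measure of a symmetric convex set. Thus in the limiting system every policy satisfies $E\min\{\ell(a_t+\Gamma x_t),L\}\ge g_L(\Sigma_t)$. Couple systems $n$ and $\infty$, under the same policy, until their observations first differ. In system $n$ we obtain

$$E\ell(a_t+\Gamma x_t)\ge g_L(\Sigma_t)-L\varepsilon_n\sum_{s\le t}(1+E|x_s|^2).\tag{3.6}$$

Take policies whose discounted costs before $T_n$ stay bounded along a sequence $n\to\infty$, and fix an integer $k$. For large $n$ there is $T\in[k,2k)$ with $\alpha^TE|x_T|^2\le K/k$, where $K$ depends on the bound for the costs. By (3.3) and (3.6), the costs are at least

$$Ex_0'Px_0-K/k+\sum_{t<k}\alpha^t\big[\alpha E\xi_0'P\xi_0+g_L(\Sigma_t)\big]-o(1).$$

Let $n$, $L$ and $k$ tend to infinity in this order, and use (3.4).

For the average cost, fix $j$ and let $t\ge j$. Compare system $n$ with the system whose sensor is changed to $G_\infty$ after time $t-j$. In the latter, condition on $x_{t-j}$ and $y_0,\ldots,y_t$. Then $x_t$ is Gaussian, with the covariance $\Sigma_j^0$ given by $j$ Kalman steps from covariance zero. Hence (3.6) holds with $\Sigma_j^0$ in place of $\Sigma_t$, and with the sum restricted to $t-j<s\le t$.

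A policy with average cost at most $J_\infty^*+1$ has $\limsup_TT^{-1}\sum_{t<T}E|x_t|^2\le K$, and so $\liminf_TE|x_T|^2/T=0$. By (3.3), its average cost is at least

$$E\xi_0'P\xi_0+g_L(\Sigma_j^0)-KLj\varepsilon_n.$$

Let $n$, $L$ and $j$ tend to infinity in this order. ∎

It remains to construct good policies.

**The estimator.** At time $t$, let $(\hat x_0,\ldots,\hat x_t)$ be a measurably chosen minimizer, over $(v_0,\ldots,v_t)$, of the continuous coercive function

$$\sum_{s=0}^t\Big(|v_s-Av_{s-1}-Ba_{s-1}|^2+|y_s-G_n(v_s)|^2\Big),\qquad v_{-1}:=0,\quad a_{-1}:=0.\tag{3.7}$$

The *error path at time $t$* is $z_s:=(\hat x_s-x_s)/n$, $s\le t$. Define

$$\sigma_t:=n|z_t|\,\mathbf 1\{|Cz_t|\ge1/4\},\qquad N_{s,t}:=n^{-2}\sum_{i=s}^t\zeta_i^2.$$

Choose $\kappa_0>0$ such that $Ee^{\kappa_0\zeta_i^2}\le2$ for all $i$. Independence and Jensen's inequality give

$$Ee^{\gamma N_{s,t}}\le2^{\gamma(t-s+1)/(\kappa_0n^2)}\qquad\text{for }0\le\gamma\le\kappa_0n^2.\tag{3.8}$$

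In the next lemma, $(z_s,\ldots,z_t)$ is regarded as a path in its own right, preceded by zeros.

**Lemma 3.4.** *Under Hypothesis A there is $K_1$ such that, for every policy, the error path at time $t$ satisfies*

$$\mathcal E(z_s,\ldots,z_t)\le K_1\big(N_{s,t}+|z_{s-1}|^2\big),\qquad0\le s\le t.$$

**Proof.** Compare the minimizer with $(\hat x_0,\ldots,\hat x_{s-1},x_s,\ldots,x_t)$. The terms of (3.7) with index less than $s$ agree. The remaining terms for the minimizer therefore have sum at most $2n^2(N_{s,t}+|A|^2|z_{s-1}|^2)$. The lemma now follows from

$$n(z_i-Az_{i-1})=(\hat x_i-A\hat x_{i-1}-Ba_{i-1})-\xi_{i-1},$$

$$\kappa n\|Cz_i\|\le|y_i-G_n(\hat x_i)|+|\eta_i|,$$

and $|z_s|\le|z_s-Az_{s-1}|+|A||z_{s-1}|$. ∎

**A corrected LQG policy.** Assume Hypothesis A, and put $\psi_n(v):=nh(v/n)-Hv$. These functions are uniformly Lipschitz and tend to zero locally uniformly. Let $\theta_t$ minimize $|y_t-nh(\theta)|$. Let $o_t$ be a point of $n(\theta_t+\mathbb Z^m)$ nearest to $C\hat x_t$, where $\hat x_t$ is computed at time $t$. Both choices are made measurably.

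The policy $\pi_n$ feeds $y_t-\psi_n(o_t)$ to the optimal LQG controller. Thus (3.5) applies with

$$\Delta_t=\psi_n(Cx_t)-\psi_n(o_t).$$

**Lemma 3.5.** *Let $\rho\ge1$, $\rho>\beta$ and $T_n\le\infty$. Suppose that $\sup_{t<T_n}\rho^{-t}|\sigma_t|_2\to0$ under $\pi_n$. Then*

$$\sup_{t<T_n}\rho^{-2t}\,\big|Ec(x_t,a_t)-Ec(x_t^\infty,a_t^\infty)\big|\to0.$$

**Proof.** Let $o_t'$ be a point of $n(\theta_t+\mathbb Z^m)$ nearest to $Cx_t$. Since $|nh(\theta_t)-G_n(x_t)|\le2|\eta_t|$, Hypothesis A gives $|o_t'-Cx_t|\le K|\eta_t|$. Hence

$$|o_t-o_t'|\le2|o_t'-C\hat x_t|\le2K|\eta_t|+2n|Cz_t|.$$

The left side is either zero or at least $n$. If $|Cz_t|<1/4$, it is therefore at most $4K|\eta_t|$. In all cases,

$$|o_t-Cx_t|+|\Delta_t|\le K(|\eta_t|+\sigma_t).\tag{3.9}$$

By (3.5), it follows that $|x_t|_2+|o_t|_2\le K\rho^t$ for $t<T_n$ and large $n$.

Choose $L_n\to\infty$ so slowly that $\sup_{|v|\le L_n}|\psi_n(v)|\to0$. The event $\{|Cx_t|+|o_t|>L_n\}$ has probability at most $K\rho^{2t}/L_n^2$. Off this event, $\Delta_t$ is uniformly small. On it, we use (3.9) and Hölder's inequality. This gives, uniformly in $t<T_n$,

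$$|\Delta_t|_2\le o(1)+K|\eta_t|_4\,(\rho^{2t}/L_n^2)^{1/4}+K|\sigma_t|_2=o(1)\rho^t.$$

A second use of (3.5) proves the lemma. ∎

**Proof of Theorem 2.3(b) under Hypothesis A.** Choose $\rho_*<\rho_0<\rho<\alpha^{-1/2}$ with $\rho>\beta$, and write $N=N_{0,t}$. Lemma 3.4 with $s=0$, together with Lemma 3.1(c), (d), gives

$$\sigma_t^2\le Kn^2\rho_0^{2t}e^{KN}\mathbf 1\{N\ge\kappa\}\le Kn^2e^{-\kappa n}\rho_0^{2t}e^{(K+n)N}.$$

By (3.8), $E\sigma_t^2\le Kn^2e^{-\kappa n}\rho^{2t}$ for all $t$, once $n$ is large. Since $\alpha\rho^2<1$, Lemma 3.5 shows that the cost of $\pi_n$ tends to $V^*_\infty$. Lemma 3.3 completes the proof. ∎

Under Hypothesis B, different phases may produce the same reading. The following lemma shows that random phases compensate for this. Given $0\le T\le t$ and phases $\varphi_s\in\mathbb R^m/\mathbb Z^m$, put

$$\tilde{\mathcal E}(z):=D(z)+\sum_{s\le T}\|Cz_s\|^2+\sum_{T<s\le t}|h(\varphi_s+Cz_s)-h(\varphi_s)|^2.$$

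**Lemma 3.6.** *Assume Hypothesis B, and let the $\varphi_s$ be independent and uniform. For each $\delta>0$ there is $\delta'>0$, independent of $T$ and $t$, with the following property. Outside an event $F_t$ of probability at most $\Lambda^{-4t}$, every path with $\tilde{\mathcal E}(z)\le\delta'(t+1)$ has $\mathcal E(z)\le\delta(t+1)$.*

**Proof.** Put $M:=t+1$, $r:=(\delta'M)^{1/2}$ and $Z:=\{z\in\mathbb R^{dM}:D(z)\le r^2\}$. The map $z\mapsto w$ has determinant one and norm at most $\Lambda$. Hence the ellipsoid $Z$ has the volume of the ball of radius $r$, and that ball lies in $\Lambda Z$. By comparison of volumes, a maximal $r$-separated subset $Z'$ of $Z$ has at most $(2+\Lambda)^{dM}$ points.

Suppose that $z$ violates the assertion. Then $z\in Z$, and we may take $z'\in Z'$ within distance $r$ of $z$. If $\delta'$ is small, then

$$\sum_{s>T}\|Cz_s'\|^2\ge\delta M/2,\qquad\sum_{s>T}|h(\varphi_s+Cz'_s)-h(\varphi_s)|^2\le K\delta'M,\tag{3.10}$$

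with $K$ independent of $\delta'$. Since $\|\cdot\|^2\le m/4$, the first inequality gives at least $\delta M/m$ indices $s>T$ with $\|Cz_s'\|^2\ge\delta/4$.

For a fixed $z'$ of this kind, Markov's inequality bounds the probability of the second inequality in (3.10) by $e^{KM}q(\delta')^{\delta M/m}$, where

$$q(\delta'):=\sup_{\|u\|^2\ge\delta/4}\int_{[0,1]^m}\exp\{-|h(\theta+u)-h(\theta)|^2/\delta'\}\,d\theta.$$

The integrals are continuous in $u$, and by Hypothesis B they decrease to zero as $\delta'\downarrow0$. Dini's theorem gives $q(\delta')\to0$. Choose $\delta'$ so that $(2+\Lambda)^de^Kq(\delta')^{\delta/m}\le\Lambda^{-4}$, and sum over $Z'$. ∎

**Proof of Theorem 2.3(b) under Hypothesis B.** Choose $\rho_*<\rho_0<\rho<\alpha^{-1/2}$, and a gain $\Gamma_1$ with $A-B\Gamma_1$ stable.

Fix $T_0$, and modify the optimal LQG controller by using $\Gamma_1$ from time $T_0$ on. In the limiting system, its cost from time $T_0$ on is at most $K\alpha^{T_0}(1+E|x_{T_0}^\infty|^2)$. Its total cost therefore tends to $V_\infty^*$ as $T_0\to\infty$. From now on $(x^\infty_t,a^\infty_t)$ denotes the modified loop, and constants may depend on $T_0$. Then (3.5) holds with some $\beta<1$.

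Let $T:=\lceil K_0\log n\rceil$, where $K_0$ is so large that $n^2(\alpha\rho^2)^T\to0$.

*Before time $T$.* Feed the uncorrected observations to this controller, so that $\Delta_s=\psi_n(Cx_s)$. We always have $|\Delta_s|\le K|x_s|$. By differentiability of $h$ at $0$, we also have $|\Delta_s|\le\varepsilon_n|x_s|$ when $|x_s|\le\sqrt n$, where $\varepsilon_n\to0$.

Put $\zeta_t^*:=1+\max_{s\le t}\zeta_s$ and $\Omega_n:=\{\zeta_T^*\le n^{1/4}\}$. On $\Omega_n$, for large $n$, induction in (3.5) gives

$$|x_t|\le K\zeta_t^*\le\sqrt n\quad(t\le T),\qquad|x_t-x_t^\infty|+|a_t-a_t^\infty|\le K\varepsilon_n\zeta_t^*\quad(t<T).$$

Off $\Omega_n$, the same states and actions are bounded by $K^{T+1}\zeta_T^*$, and $K^{T+1}$ is at most a power of $n$. The probability of $\Omega_n^c$ decays faster than every power of $n$. Thus the cost before time $T$ converges to the total cost of the modified LQG loop, and $|x_T|_2\le Kn$.

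Moreover, $X:=\sum_{s\le T}\|Cx_s/n\|^2$ is at most $1$ on $\Omega_n$ for large $n$, and is always at most $m(T+1)$. Hence

$$\limsup_nEe^{\gamma X}\le e^\gamma\qquad\text{for every }\gamma>0.\tag{3.11}$$

*From time $T$ on.* In (3.7), replace the observation terms with $s\le T$ by $n^2\|Cv_s/n\|^2$. Let $\hat x$ and $z$ now refer to this estimator. Choose $B_0$ with $CBB_0=I$, and use the actions

$$a_t:=-\Gamma_1\hat x_t+nB_0\omega_t,\qquad t\ge T.$$

Here the $\omega_t$ are uniform on $[0,1]^m$, and are independent of each other and of the noises. The phases $\varphi_s:=Cx_s/n\bmod\mathbb Z^m$, $s>T$, are then independent and uniform. Comparing the minimizer with the true states gives

$$\tilde{\mathcal E}(z)\le4(N_{0,t}+X).$$

Take $\delta$ from Lemma 3.1(d) for $\rho_0$, and take $\delta'$ from Lemma 3.6. If $F_t$ does not occur and $\tilde{\mathcal E}(z)\le\delta'(t+1)$, then $|z_t|\le K\rho_0^t$. In the other cases we use Lemma 3.1(a). Altogether,

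$$|z_t|\le K\big(\rho_0^t+\Lambda^t\mathbf 1_{F_t}\big)\,e^{KN_{0,t}}\,e^{KX}.$$

Estimate the three factors in $L^4$, $L^8$ and $L^8$, using Lemma 3.6, (3.8) and (3.11). For large $n$ this yields $|z_t|_2\le K\rho^t$ for all $t\ge T$.

Since $A-B\Gamma_1$ is stable, it follows that $|x_t|_2+|a_t|_2\le Kn\rho^t$. The cost from time $T$ on is therefore at most $Kn^2(\alpha\rho^2)^T\to0$.

By Fubini's theorem, some fixed realization of $\{\omega_t\}$ gives a nonrandomized policy with no larger cost. Letting $n\to\infty$ and then $T_0\to\infty$, we get $\limsup_nV_n^*\le V_\infty^*$. Lemma 3.3 gives the reverse inequality. ∎

## 4 Proof of Theorem 2.4

For $p=(p_1,\ldots,p_d)$ put $p_0:=1$. For an integer sequence $k=(k_0,\ldots,k_t)$, extended by zero to negative indices, write $(p*k)_s:=\sum_{i=0}^dp_ik_{s-i}$.

Fix $M\ge1$. Let $\mathcal K(t,\delta)$ be the set of those $k$ for which

$$\sum_{s\le t}(p*k)_s^2\le\delta(t+1)\tag{4.1}$$

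holds for *some* $p$ with $\sum_{i=0}^d|p_i|\le M$.

**Lemma 4.1.** *For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\mathcal K(t,\delta)$ has at most $e^{\varepsilon(t+1)}$ elements, for every $t$.*

**Proof.** For each $k\in\mathcal K(t,\delta)$, fix a corresponding $p$. Define the *pattern* of $k$ by

$$j_s:=\Big\lfloor2M\max_{0\le i\le d}|(p*k)_{s-i}|\Big\rfloor,\qquad0\le s\le t.$$

Then $\sum_sj_s\le\sum_sj_s^2\le\delta_1(t+1)$, where $\delta_1:=4M^2(d+1)\delta$.

Let $k$ and $k'$, with parameters $p$ and $p'$, have the same pattern and agree before index $s$. Since convolution is commutative,

$$k_s-k_s'=\big(p*p'*(k-k')\big)_s=\big(p'*(p*k)\big)_s-\big(p*(p'*k')\big)_s.$$

Hence $|k_s-k_s'|<j_s+1$. The pattern and the earlier entries thus leave at most $j_s+1$ choices for $k_s$, even though $p$ is not known.

For $\delta_1<1$, the size of $\mathcal K(t,\delta)$ is therefore at most

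$$\delta_1^{-\delta_1(t+1)}\Big(\sum_{j\ge0}(j+1)\delta_1^{\,j}\Big)^{t+1}=\big[\delta_1^{-\delta_1}(1-\delta_1)^{-2}\big]^{t+1}.$$

The bracket tends to $1$ as $\delta\downarrow0$. ∎

**Lemma 4.2.** *Let $(C,A)$ be detectable, let $p$ be the coefficient vector of the characteristic polynomial of $A$, and let $1<\rho<\rho_*$. For every $\delta>0$ there are arbitrarily large $t$ and paths $z=(z_0,\ldots,z_t)$ with the following property. For each row $C_i$ of $C$, the sequence $k$ of integers nearest to $C_iz_s$ satisfies (4.1), and for some row it satisfies $\max_s|k_s|\ge\rho^t$.*

**Proof.** By the Cayley–Hamilton theorem, $\sum_ip_iz_{s-i}$ is a fixed linear function of $w_s,\ldots,w_{s-d+1}$. Hence $\sum_s(p*k)_s^2\le K\mathcal E(z)$ for every row.

Fix $\rho'\in(\rho,\rho_*)$. By (2.1), for arbitrarily large $t$ there is a path with $K\mathcal E(z)\le\delta(t+1)$ and $|z_t|\ge(\rho')^t$. The last assertion now follows from Lemma 3.1(b). ∎

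We prove part (b) of the theorem first, because (a) uses it.

**Proof of (b).** Let $\lambda_1,\ldots,\lambda_q$ be the roots, and let $I:=\{i:|\lambda_i|>1\}$. On real polynomials $f$ of degree less than $q$, the linear map $f\mapsto(f(\lambda_i))_{i\notin I}$ has real rank less than $q$. Given $\delta>0$, the pigeonhole principle therefore provides a nonzero integer polynomial $f$ of degree less than $q$ with $|f(\lambda_i)|\le\delta$ for all $i\notin I$. By irreducibility, $f(\lambda_i)\ne0$ for every $i$.

By detectability, we can choose eigenvectors $v_i$ of $A$ for $\lambda_i$, $i\in I$, with $Cv_i=1$. We take conjugate vectors for conjugate eigenvalues. Then

$$z_s:=\sum_{i\in I}f(\lambda_i)\lambda_i^sv_i,\qquad s\ge0,$$

is a real orbit of $A$, and $|z_t|^{1/t}\to\max_i|\lambda_i|$.

The sum $\sum_{i=1}^qf(\lambda_i)\lambda_i^s$ is an integer. Hence $\|Cz_s\|\le q\delta$, and

$$\mathcal E(z_0,\ldots,z_t)\le|z_0|^2+q^2\delta^2(t+1).$$

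Since $\delta$ is arbitrary, (b) follows. ∎

**Proof of (a).** A polynomial that vanishes at $2$ is the characteristic polynomial of an observable pair with $m=1$. By (b), $\mathcal N$ therefore contains a hyperplane.

For the upper bound, fix $M$ and $\rho>1$. It suffices to treat the part of $\mathcal N$ where $\sum_i|p_i|\le M$ and $\rho_*>\rho$, since countably many such parts cover $\mathcal N$. Fix $\varepsilon>0$, and take $\delta$ from Lemma 4.1.

Let $p$ be in this part. By Lemma 4.2, for infinitely many $t$ there is $k\in\mathcal K(t,\delta)$ that satisfies (4.1) for this $p$ and has an entry with $|k_s|\ge\rho^t$. At the first such index,

$$\Big|k_s+\sum_{i=1}^dp_ik_{s-i}\Big|\le\sqrt{t+1},\qquad\text{and so}\qquad\max_{1\le i\le d}|k_{s-i}|\ge\frac{\rho^t-\sqrt{t+1}}M.$$

For large $t$, this confines $p$ to a slab of width at most $\rho^{-t/2}$ that depends only on $k$. The relevant bounded part of the slab is covered by $K\rho^{(d-1)t/2}$ balls of radius $\rho^{-t/2}$.

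There are at most $e^{\varepsilon(t+1)}$ slabs at stage $t$, and each $p$ is covered at infinitely many stages. The Hausdorff dimension is therefore at most $d-1+2\varepsilon/\log\rho$. Let $\varepsilon\downarrow0$. ∎

**Proof of (c).** Fix $\rho>1$ and a large $M$. Consider those $\tau$ with $1/M\le|\tau|\le M$ and $\rho_*(A,C_\tau)>\rho$. Take $\varepsilon$ and $\delta$ as above.

By Lemma 4.2, for infinitely many $t$ there are $k,k'\in\mathcal K(t,\delta)$, obtained by rounding $C_iz_s$ and $\tau C_iz_s$, one of which has an entry of modulus at least $\rho^t$. At that index, $|\tau k_s-k_s'|\le M$, and hence $|k_s|\ge\kappa\rho^t$ for large $t$.

Thus, for infinitely many $t$, the number $\tau$ lies in one of at most $e^{2\varepsilon(t+1)}$ intervals of length $K\rho^{-t}$. The set of these $\tau$ has dimension at most $2\varepsilon/\log\rho$, hence zero. A countable union over $M$ and $\rho$ finishes the proof. ∎

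## 5 Proof of Theorem 2.5

For $u\in U$, define

$$S(u):=\sum_{j\ge0}\|CA_U^{-j}u\|^2.$$

The expectation (2.2) is a product of factors $\frac23+\frac13e^{2\pi i\theta}$, whose squared modulus is $1-\frac89\sin^2\pi\theta$. The bias of the digits keeps these factors away from zero. Therefore

$$\kappa S(u)\le-\log|\widehat\nu(u)|\le KS(u).\tag{5.1}$$

The function $S$ is continuous. Near the origin it equals the quadratic form $\sum_j|CA_U^{-j}u|^2$, which is positive definite by detectability. Since $S(u)\ge S(A_U^{-j}u)$, it is positive for all $u\ne0$. It follows that power decay is equivalent to $\liminf_{|u|\to\infty}S(u)/\log|u|>0$, and also to

$$S(u)\ge\kappa\log(1+|u|^2)\qquad\text{for all }u\in U.\tag{5.2}$$

Let $\Pi$ be the projection onto $U$ along the stable subspace. We next compare an arbitrary path with an exact orbit.

**Lemma 5.1.** *Let $z=(z_0,\ldots,z_t)$ be a path, let $u:=\Pi z_t$, and let $r>0$. Then*

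$$S(u)\le K\mathcal E(z),\qquad|z_t|^2\le2|u|^2+K\mathcal E(z),$$

*and, with a constant $K_r$ depending on $r$,*

$$\#\{s:|z_s|>r\}\le K_r\big[\mathcal E(z)+\log(1+|u|^2)\big].$$

**Proof.** For every integer $s\le t$,

$$z_s-A_U^{s-t}u=\sum_{i\le s}A^{s-i}(I-\Pi)w_i-\sum_{s<i\le t}A_U^{s-i}\Pi w_i.$$

Both kernels decay geometrically, so Young's inequality gives

$$\sum_{s\le t}|z_s-A_U^{s-t}u|^2\le KD(z).$$

This proves the first two bounds. For the third, at most $4KD(z)/r^2$ indices have $|z_s-A_U^{s-t}u|>r/2$. The number of $j\ge0$ with $|A_U^{-j}u|>r/2$ is zero for small $u$ and grows at most logarithmically in $|u|$. It is therefore at most $K_r\log(1+|u|^2)$. ∎

Under power decay, (5.2) and Lemma 5.1 give, for every path,

$$\#\{s:|z_s|>r\}+\log(1+|z_t|^2)\le K_r\,\mathcal E(z).\tag{5.3}$$

For $u\in U$ with $|u|>1$, let $t(u)$ be the first $j$ with $|A_U^{-j}u|\le1$, and put $v(u):=A_U^{-t(u)}u$. Then $|A|^{-1}\le|v(u)|\le1$. For each $\lambda\in(1,\lambda_-)$,

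$$\kappa\lambda^{t(u)}\le|u|\le|A|^{t(u)}.\tag{5.4}$$

**Lemma 5.2.** *The function $\widehat\nu$ fails to vanish at infinity if and only if some nonzero $v\in U$ satisfies $\sum_{s\ge0}\|CA^sv\|^2<\infty$.*

**Proof.** For such a $v$, the sequence $S(A^tv)$ is bounded while $|A^tv|\to\infty$, and (5.1) applies.

Conversely, suppose that $|u_k|\to\infty$ and $S(u_k)\le K$. Then $t(u_k)\to\infty$ and $\sum_{s=0}^{t(u_k)}\|CA^sv(u_k)\|^2\le K$. Any limit point of $v(u_k)$ has the required property. ∎

**Proof of (a).** Under power decay, (5.3) and (2.1) give $\rho_*=1$.

Otherwise there are $u_k$ with $|u_k|\to\infty$ and $S(u_k)=o(\log|u_k|)$. By (5.4), the path $A^sv(u_k)$, $0\le s\le t(u_k)$, has energy at most $1+S(u_k)=o(t(u_k))$. Its endpoint has norm at least $\kappa\lambda^{t(u_k)}$. Hence $\rho_*\ge\lambda$ for every $\lambda\in(1,\lambda_-)$. ∎

For (b) and (c) we need estimates of $\sigma_t$ that are uniform in time. Fix $r>0$ with $|C|r<1/4$ and $K_1r^2\le\kappa_1/2$.

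Suppose that $\sigma_t\ne0$, and let $z$ be the error path at time $t$. Let $s$ be the smallest index such that $|z_i|>r$ for all $s\le i\le t$. Then $|z_{s-1}|\le r$, and Lemmas 3.1(c) and 3.4 give

$$\kappa_1\le\mathcal E(z_s,\ldots,z_t)\le2K_1N_{s,t}.\tag{5.5}$$

Thus the last excursion of the error is controlled by the noise during that excursion alone.

**Proof of (b).** Without power decay, part (a) and (3.2) give $J^*_n=\infty$.

With power decay, apply (5.3) to $(z_s,\ldots,z_t)$. By (5.5), $N_{s,t}\ge\kappa(t-s+1)$ and $|z_t|^2\le e^{KN_{s,t}}$. Summing over the possible values of $s$, we get

$$\sigma_t^2\le n^2\sum_{s=0}^te^{-\kappa n(t-s+1)}e^{(K+n)N_{s,t}}.$$

By (3.8), for large $n$,

$$\sup_tE\sigma_t^2\le n^2\sum_{j\ge1}(2e^{-\kappa n})^j\to0.$$

Use the policy $\pi_n$ built from the average-cost LQG controller, for which $\beta<1$. Lemma 3.5 with $\rho=1$ shows that its expected stage costs converge to those of the LQG loop, uniformly in time. This gives the bound on second moments. Together with Lemma 3.3, it also gives $J_n^*\to J_\infty^*$. ∎

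**Proof of (c).** Suppose first that $\widehat\nu$ does not vanish at infinity. Take $v$ from Lemma 5.2, and take $\lambda\in(1,\lambda_-)$ with $\alpha\lambda^2>1$. The paths $(A^sv)_{s\le t}$ have bounded energy, so Lemma 3.2 gives

$$\alpha^tE|x_t|^2\ge\kappa n^2(\alpha\lambda^2)^te^{-Kn^2}$$

for every policy. At $t=\lfloor\tau n^2\rfloor-1$, the right side tends to infinity if $\tau$ is large.

Suppose next that $\widehat\nu$ vanishes at infinity, so that $S(u)\to\infty$ as $|u|\to\infty$. Let $t<T_n\le\tau n^2$ for some fixed $\tau$. Put $N:=N_{0,t}$, and fix a level $M$.

By Lemmas 3.1(a) and 3.4, $\sigma_t^2\le Kn^2\Lambda^{2t}N$. Taking $\gamma=\kappa_0n^2$ in (3.8), we obtain

$$E\big[\sigma_t^2\mathbf 1\{N>M\}\big]\le Kn^2(2\Lambda^2)^{\tau n^2}e^{-(\kappa_0n^2-1)M}.$$

Choose $M$ so large that this tends to zero.

On $\{N\le M,\ \sigma_t\neq0\}$, the excursion in (5.5) has energy at most $2K_1M$. Since $S(u)\to\infty$, Lemma 5.1 bounds both $|z_t|$ and the length of the excursion by an integer $L$ that does not depend on $n$ or $t$. By (5.5), the last $L$ terms of $N$ (all of them, if there are fewer) then have sum at least $\kappa_1/(2K_1)$. Hence (3.8) gives

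$$E\big[\sigma_t^2\mathbf 1\{N\le M\}\big]\le n^2L^2\,2^Le^{-\kappa n^2}\to0.$$

Thus $\sup_{t<T_n}|\sigma_t|_2\to0$. Apply Lemma 3.5 with $\max(1,\beta)<\rho<\alpha^{-1/2}$, and then Lemma 3.3. ∎

## 6 Concluding remarks

The systems (1.1), (1.2) have Lipschitz coefficients and Gaussian noise, and they converge locally uniformly to an LQG system. These properties do not decide (1.3) once the growth condition of [8] is dropped. For the sensors considered here, and away from the critical discount factor, (1.3) is decided by the distribution modulo one of the orbits of the plant. To our knowledge, neither this threshold nor its relation to Fourier decay has been stated before.

Several questions remain. Theorem 2.3 does not treat the case $\alpha\rho_*^2=1$. The convergence statements in Theorem 2.5(b), (c) are proved under Hypothesis A only, so they do not cover the single sine sensor. We have also kept the period fixed in time within each system.

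Finally, the infinite-horizon criterion is exact, but it is hard to check for an individual plant. It holds for almost every $\lambda$ in Example 2.6, yet we have not verified it for any particular rational $\lambda$, such as $3/2$. By Theorem 2.5(a), this difficulty belongs to the control problem itself. For instance, if (1.3) held in (1.4) for all $\alpha<1$ and all $\lambda$ in some interval $(1,1+\varepsilon)$, then that interval would contain no Salem number. This is the Salem case of Lehmer's question.

## References

[1] B.D.O. Anderson and J.B. Moore, *Optimal Filtering*, Prentice-Hall, Englewood Cliffs, 1979.

[2] T.W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.* **6** (1955), 170-176.

[3] D.P. Bertsekas, *Dynamic Programming and Optimal Control*, Vols. I and II, Athena Scientific, Belmont, 1995.

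[4] Y.E. Demirci, A.D. Kara and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control", arXiv:2508.10658.

[5] P. Erdős, "On a family of symmetric Bernoulli convolutions", *Amer. J. Math.* **61** (1939), 974-976.

[6] P. Erdős, "On the smoothness properties of a family of Bernoulli convolutions", *Amer. J. Math.* **62** (1940), 180-186.

[7] E.A. Feinberg, P.O. Kasyanov and M.Z. Zgurovsky, "Partially observable total-cost Markov decision processes with weakly continuous transition probabilities", *Math. Oper. Res.* **41** (2016), 656-681.

[8] O. Hernández-Lerma and R. Romera, "Limiting discounted-cost control of partially observable stochastic systems", Working Paper 99-87, Universidad Carlos III de Madrid, 1999.

[9] J.-P. Kahane, "Sur la distribution de certaines séries aléatoires", *Bull. Soc. Math. France, Mém.* **25** (1971), 119-122.

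[10] A.D. Kara and S. Yüksel, "Robustness to incorrect system models in stochastic control", *SIAM J. Control Optim.* **58** (2020), 1144-1182.

[11] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system", arXiv:1807.07686.

[12] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan and S. Jin, "How much sensing information is needed to control an unstable linear system?", arXiv:2606.31396.

[13] R.E. Mortensen, "Maximum-likelihood recursive nonlinear filtering", *J. Optim. Theory Appl.* **2** (1968), 386-394.

[14] G.N. Nair and R.J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates", *SIAM J. Control Optim.* **43** (2004), 413-436.

[15] O. Ordentlich, G. Tabak, P.K. Hanumolu, A.C. Singer and G.W. Wornell, "A modulo-based architecture for analog-to-digital conversion", *IEEE J. Sel. Top. Signal Process.* **12** (2018), 825-840.

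[16] Y. Peres, W. Schlag and B. Solomyak, "Sixty years of Bernoulli convolutions", in *Fractal Geometry and Stochastics II*, Progr. Probab. **46**, Birkhäuser, Basel, 2000, 39-65.

[17] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link. Part I: scalar systems", *IEEE Trans. Inform. Theory* **52** (2006), 3369-3395.

[18] R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, Boston, 1963.

[19] O. Shalvi, N. Sommer and M. Feder, "Signal codes: convolutional lattice codes", *IEEE Trans. Inform. Theory* **57** (2011), 5203-5226.

[20] B. Solomyak, "Fourier decay for homogeneous self-affine measures", *J. Fractal Geom.* **9** (2022), 193-206.

[21] R.T. Sukhavasi and B. Hassibi, "Linear time-invariant anytime codes for control over noisy channels", *IEEE Trans. Autom. Control* **61** (2016), 3826-3841.

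[22] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
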